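\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Entropy estimation under a varentropy constraint]
{Minimax rates and asymptotic normality for entropy estimation under a varentropy constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of Shannon's entropy from $n$ independent observations of a law on $K$ letters whose varentropy $\Var(\ln p(X))$ is at most $\sigma^2$. For large $K$ and $\sigma\le\ln K$ we determine the minimax error (in probability, truncated at $1$) up to absolute constants, except in the window where both $K<n<CK\ln K$ and $\sigma^2<\sqrt K/n$. For a small fixed accuracy and $\sigma\le1$ this gives the sample complexity. It runs from $\sqrt K$ to $K/\ln K$, and has order $\sqrt K$ exactly when $\sigma^2=O(K^{-1/2}\ln^2K)$. When $K\to\infty$, $\sqrt n\sigma/\ln n\to\infty$ and $\sigma=O(\ln n)$, we also find a necessary and sufficient condition for some estimator to satisfy the classical central limit theorem uniformly over the class. The condition is $K=o(\sqrt n\sigma\ln K)$ if $\sqrt n\sigma\ge\ln^2n$, but it is $K=o(n\sigma^2)$ if $\sqrt n\sigma=\ln^tn$ with $1<t<2$.
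\end{abstract}

\maketitle

\section{Introduction}

Let $p=\{p(i),1\le i\le K\}$ be an unknown law on a finite alphabet, some of whose masses may vanish, and let $X$ have law $p$. The mean and the variance of $-\ln p(X)$,
$$
H(p)=-\sum_{i=1}^Kp(i)\ln p(i),\qquad \sigma^2(p)=\sum_{i=1}^Kp(i)\big(\ln p(i)+H(p)\big)^2,
$$
are Shannon's entropy and the varentropy of $p$. If $\hat p_n$ is the empirical law of independent copies $X_1,\dots,X_n$ of $X$, the plug-in estimator is $\hat H_n=H(\hat p_n)$.

For a fixed law with $\sigma(p)>0$, Basharin \cite{Ba} proved that
\begin{equation}\label{clt}
\frac{\sqrt n}{\sigma(p)}\big(\hat H_n-H(p)\big)\xrightarrow{d}N(0,1).
\end{equation}
Paninski \cite{Pa03} allowed the law $p=p_n$ and the size $K=K(n)$ to depend on $n$. With $\sigma_n=\sigma(p_n)$, Miao and Yu \cite{MY} obtained (\ref{clt}) and a Berry--Esseen bound under the conditions
\begin{equation}\label{my}
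K(n)\to\infty,\qquad K(n)=o(\sqrt n\sigma_n),\qquad \sqrt n\sigma_n/\ln n\to\infty .
\end{equation}
For a fixed law on a countable alphabet, see \cite{AK,Me,YM,ZZ}. In (\ref{my}) the varentropy decides how large the alphabet may be. This suggests two questions that do not refer to a particular estimator. How accurately can the entropy be estimated for given $n$, $K$ and varentropy? How fast may $K(n)$ grow if some estimator is to satisfy (\ref{clt})?

The answer to the first question is known at the two ends of the scale. If $\sigma(p)=0$, the law is uniform on an unknown set, and counting coincidences gives a fixed accuracy with about $\sqrt K$ observations (Ma \cite{Ma}; see also \cite[Section I-C]{JVHW}). If the varentropy is unrestricted, Valiant and Valiant \cite{VV} showed that the necessary sample size has order $K/\ln K$. For $n\ge K/\ln K$, Wu and Yang \cite{WY} and Jiao, Venkat, Han and Weissman \cite{JVHW} found that the minimax root mean square error has order
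\begin{equation}\label{wy}
\frac{K}{n\ln K}+\frac{\ln K}{\sqrt n}.
\end{equation}
Classes defined by a bound on the entropy, or on an uncentred moment of $\ln p(X)$, were treated in \cite{HJW,CKKW}, and distribution-dependent upper bounds were given in \cite{HO}. The closest analogue of our question that we know is tolerant testing, for which Canonne, Jain, Kamath and Li \cite{CJKL} described a passage from $\sqrt K$ to $K/\ln K$ in terms of the $\ell_1$ distance to a known law.

Here we answer the first question up to absolute constants, for large $K$ and errors below $1$, outside one window in which $n$ is within a logarithmic factor of $K$ and the varentropy is below $\sqrt K/n$. We answer the second question for convergence that is uniform over a varentropy ball, assuming the first and third conditions in (\ref{my}) and $\sigma_n=O(\ln n)$. The letters $c$ and $C$ denote positive absolute constants, not necessarily the same at each occurrence. Unless another dependence is stated, $a\asymp b$ means $cb\le a\le Cb$.

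\section{Main results}

Let $\cP(K,\sigma)$ be the set of laws on $\{1,\dots,K\}$ with $\sigma(p)\le\sigma$. The minimax error $\cE=\cE(n,K,\sigma)$ is the infimum of those $\varepsilon\ge0$ for which some estimator $\tilde H$ based on $X_1,\dots,X_n$ satisfies
$$
\sup_{p\in\cP(K,\sigma)}\pp_p\big(|\tilde H-H(p)|>\varepsilon\big)\le\frac14 .
$$
Estimators may be randomized. Put $\ell(x)=1+|\ln x|$. For $\rho>0$ and $\sigma>0$ define
\begin{equation}\label{B}
w=1\wedge\frac{\sigma^2}{\ell(\rho)^2},\qquad
B(\rho,\sigma)=
\begin{cases}
\dfrac{\sigma^2}{\ell(\rho)}\wedge w\ln\Big(1+\dfrac\rho w\Big),&\rho\le1,\\[3mm]
w\rho,&\rho>1,
\end{cases}
\end{equation}
and let $B(\rho,0)=0$. The value of $\rho$ that belongs to $(n,K,\sigma)$ is
\begin{equation}\label{rho}
\rho=\frac K{nL},\qquad L=L_0\wedge L_1,\qquad
L_0=\ln\Big(e+K\wedge\frac{n^2}K\Big),\qquad L_1=\frac{(\lambda+d)^{3/2}}{\sqrt\lambda},
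\end{equation}
where
$$
\lambda=\frac nK,\qquad d=\ln\Big(e+\frac{\sqrt n\,\sigma^2}{\ell(\lambda)^2}\Big).
$$
We begin with the minimax rate.

\begin{thm}\label{t1}
There are absolute constants $K_0$ and $C_0$ such that the following holds for $K\ge K_0$, $n\ge1$ and $0\le\sigma\le\ln K$.

{\rm(i)} If $n\le K$ or $\sigma^2\ge\sqrt K/n$, then
\begin{equation}\label{rate}
1\wedge\cE(n,K,\sigma)\asymp1\wedge\Big(\frac{\sqrt K}n+\frac\sigma{\sqrt n}+B(\rho,\sigma)\Big).
\end{equation}
The upper bound in {\rm(\ref{rate})} holds without this proviso.

{\rm(ii)} If $n\ge C_0K\ln K$ and $\sigma^2<\sqrt K/n$, then $\cE(n,K,\sigma)\asymp\sigma^2$.
\end{thm}

\begin{rem}
The theorem does not determine the rate when both $K<n<C_0K\ln K$ and $\sigma^2<\sqrt K/n$. In that window we prove only $c\sigma^2\le\cE\le C\sqrt K/n$.
\end{rem}

\begin{rem}
Informally, masses below $1/(nL)$ cannot be resolved by the sample, and $\rho$ is the ratio of this level to $1/K$. If most of the probability lies near the level $1/K$, Chebyshev's inequality allows a total mass of order $w$ at the level $1/(nL)$. For $\rho\le1$ it is the entropy of this part that is uncertain. For $\rho>1$ this part conceals a change in the number of coincidences produced by all the other letters.

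Since $L_1\ge\max\{\lambda,d,\lambda^{-1/2}\}$, we have $L=L_0$ unless $L_0^{-2}<\lambda<L_0$, and $L\asymp L_0$ whenever $\sigma^2\ge n^{-1/3}$. Example \ref{ex3} shows that $L_1$ cannot be omitted. The estimator used for (i) depends only on $n$ and $K$, unless both $K^{9/10}\le n\le K^{11/10}$ and $\sigma^2<K^{-1/4}$.
\end{rem}

Let $n^*(K,\sigma,\varepsilon)$ be the least $n$ with $\cE(n,K,\sigma)\le\varepsilon$.

\begin{thm}\label{t2}
There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon<\varepsilon_0$. For all sufficiently large $K$ and all $0<\sigma\le1$,
$$
n^*(K,\sigma,\varepsilon)\asymp\sqrt K+\frac{Kv}{\ln(e+Kv^2)},\qquad v=\frac{\sigma^2}{\ell(\sigma)^2},
$$
with constants that depend only on $\varepsilon$.
\end{thm}

\begin{rem}
In this setting $O(\sqrt K)$ observations suffice if and only if $\sigma^2=O(K^{-1/2}\ln^2K)$, and $o(K/\ln K)$ observations suffice if and only if $\sigma\to0$.
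\end{rem}

We turn to the second question. Call estimators $\tilde H_n$ \emph{uniformly asymptotically normal} on $\cP(K(n),\sigma_n)$ if the L\'evy distance between the law of $\sqrt n(\tilde H_n-H(p))/\sigma_n$ and $N(0,\sigma^2(p)/\sigma_n^2)$ tends to $0$ uniformly in $p\in\cP(K(n),\sigma_n)$. Such estimators satisfy (\ref{clt}) along every sequence of laws $p_n$ on $K(n)$ letters with $\sigma(p_n)=\sigma_n$.

\begin{thm}\label{t3}
Assume that $K(n)\to\infty$, $\sqrt n\sigma_n/\ln n\to\infty$ and $\sigma_n=O(\ln n)$. Uniformly asymptotically normal estimators on $\cP(K(n),\sigma_n)$ exist if and only if
\begin{equation}\label{iff}
\frac{K(n)}{n\sigma_n^2}\to0\qquad\text{and}\qquad
\frac{\sqrt n\sigma_n}{\ln^2n}\,\ln\Big(1+\frac{K(n)\ln^2n}{n\sigma_n^2\ln K(n)}\Big)\to0 .
\end{equation}
When {\rm(\ref{iff})} holds, they can be chosen without knowledge of $\sigma_n$.
\end{thm}

\begin{rem}\label{r4}
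If $\sqrt n\sigma_n/\ln^2n$ is bounded away from zero, the second condition in (\ref{iff}) forces the logarithm to tend to zero. Then (\ref{iff}) is equivalent to
$$
K(n)=o\big(\sqrt n\sigma_n\ln K(n)\big).
$$
For smaller varentropy the answer is quite different; see Example \ref{ex4}.
\end{rem}

\begin{rem}
Unbiased estimation of a smooth approximant and priors with matching moments come from \cite{LNS,CL}, and for entropy from \cite{VV,WY,JVHW}. Poisson mixtures are compared by an expansion around a positive intensity in \cite{JHW}. Two further ingredients are needed here. For the upper bound we estimate a quasi-arithmetic mean of $p(X)$, as in R\'enyi's approach to entropy \cite{Re}. Its generating function is linear below the resolution level, and the resulting functional equals the entropy at every uniform law. For the lower bound we move mass between two levels and pay for the move with an explicit small mass elsewhere, so that the cost in varentropy can be computed.
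\end{rem}

\section{Examples}

\begin{exa}
Let $1\le\sigma\le\ln K$ and $n\ge K/\ln K$. Then $L\asymp\ln K$ and $w\ge c\rho$, so $B\asymp\rho$ and
$$
1\wedge\cE\asymp\frac K{n\ln K}+\frac\sigma{\sqrt n}.
$$
For $\sigma=\ln K$ this is the rate (\ref{wy}). A constant bound on the varentropy does not reduce its first term.
\end{exa}

\begin{exa}
Let $n=\lceil K^\alpha\rceil$ and $\sigma^2=K^{-\gamma}$, where $\alpha>1/2$ and $0<\gamma<1/2$. With constants depending on $\alpha$ and $\gamma$, we have $L\asymp\ln K$ and
$$
B\asymp
\begin{cases}
K\sigma^2/(n\ln^3K),&\alpha<1,\\
\sigma^2/\ln\ln K,&\alpha=1,\\
\sigma^2/\ln K,&1<\alpha<1+\gamma,\\
\sigma^2\ln\ln K/\ln^2K,&\alpha=1+\gamma,\\
K/(n\ln K),&\alpha>1+\gamma.
\end{cases}
$$
In the third range $B$ dominates (\ref{rate}). Thus the minimax error has a plateau, on which multiplying the sample size by a power of $K$ gains only a constant factor. The sample complexity in Theorem \ref{t2} has order $K^{1-\gamma}/\ln^3K$.
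\end{exa}

\begin{exa}\label{ex3}
Let $n=K$ and $\sigma\le1/\ln K$. Then $\ell(\rho)\asymp\ln(1+d)$ and $w<\rho^2$, whence
$$
\cE\asymp\frac1{\sqrt n}+\frac{\sigma^2}{\ln\ln(e^e+\sqrt n\sigma^2)} .
$$
For $\sigma^2=n^{-1/2}\ln n$ this is $\sigma^2/\ln\ln\ln n$. Using $L_0$ in place of $L$ would give the wrong order $\sigma^2/\ln\ln n$.
\end{exa}

\begin{exa}\label{ex4}
Let $\sqrt n\sigma_n=\ln^tn$ with $t>1$, the case singled out in \cite[Remark 2.1]{MY}. Condition (\ref{my}) allows $K(n)=o(\ln^tn)$. By Theorem \ref{t3} the exact range is
$$
K(n)=o(\ln^{2t}n)\quad\text{if }1<t<2,\qquad
K(n)=o(\ln^tn\,\ln\ln n)\quad\text{if }t\ge2 .
$$
In particular, the admissible alphabet size is not monotone in $\sigma_n$.
\end{exa}

\begin{exa}
Let $p_n(i)$ be proportional to $1/i$ for $1\le i\le K(n)$, with $K(n)\to\infty$. Then $\sigma_n^2\sim\frac1{12}\ln^2K(n)$ by \cite[Example 3.1]{MY}, and (\ref{my}) allows $K(n)=o(\sqrt n\ln n)$. By Remark \ref{r4}, the estimator of Theorem \ref{t3} satisfies (\ref{clt}) for $K(n)=o(\sqrt n\ln^2n)$.
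\end{exa}

\section{Proofs of main results}

We first collect some notation and five lemmas. Put $A(\rho)=1/\ell(\rho)$ for $\rho\le1$ and $A(\rho)=\rho/\ell(\rho)^2$ for $\rho>1$. Note that $\ell(xy)\le\ell(x)\ell(y)$. The functions $A$ and $B(\cdot,\sigma)$ are nondecreasing on $(0,1]$ and on $[e,\infty)$. They have orders $1$ and $1\wedge\sigma^2$ on $[1/2,2e]$, and they change by a bounded factor when $\rho$ is doubled. Hence
\begin{equation}\label{mon}
A(\rho')\le C_tA(\rho),\qquad B(\rho',\sigma)\le C_tB(\rho,\sigma)\qquad\text{if }\rho'\le t\rho,
\end{equation}
where $C_t$ depends only on $t$. Directly from (\ref{B}),
\begin{equation}\label{AB}
\begin{gathered}
c(w\wedge\rho)\le B(\rho,\sigma)\le\rho\wedge\sigma^2A(\rho),\\
B(\rho,\sigma)\asymp\sigma^2A(\rho)\quad\text{if }w<1\wedge\rho^2 .
\end{gathered}
\end{equation}
We write $\pi_j(z)=e^{-z}z^j/j!$ and $\pi(z)=(\pi_j(z))_{j\ge0}$.

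To define the estimator, consider the entire functions
$$
\kappa(z)=\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^8,\qquad F_1(z)=1-\kappa(z),\qquad F_2(z)=\int_0^z\frac{F_1(y)}y\,dy,
$$
and put $\varphi_k(u)=F_k(e^u)$ for real $u$. We have
\begin{equation}\label{kap}
|\kappa^{(j)}(z)|\le C(1+|z|)^{-4}e^{8|\im\sqrt z|},\qquad j=0,1,2 .
\end{equation}
This is clear for $j=0$, and follows for $j=1,2$ from Cauchy's estimate on unit discs. Since $\kappa'<0$ on $[0,e^2]$, it follows that
\begin{equation}\label{phi}
\begin{gathered}
\varphi_2'(u)=\varphi_1(u)\asymp1\wedge e^u,\qquad |\varphi_1'(u)|+|\varphi_1''(u)|\le Ce^{-|u|},\\
\varphi_1'(u)\asymp e^u\ \ (u\le2),\qquad \varphi_1(u)\ge\varphi_1(0)\ \ (u\ge0).
\end{gathered}
\end{equation}
For a tuning parameter $\Lambda\ge1$ let
$$
G_k(z)=zF_k(\Lambda z),\qquad g_k(j)=\sum_{l=0}^j\binom jlG_k^{(l)}(0),\qquad k=1,2 .
$$
Let $M$ be a Poisson variable with mean $m$, independent of the observations, and let $N_i$ be the number of occurrences of $i$ among $X_1,\dots,X_M$. The $N_i$ are independent Poisson variables with means $mp(i)$. Put
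$$
S_k=\frac1M\sum_ig_k(N_i).
$$
Select $k=1$ if $K>m\Lambda$ and $S_1<\varphi_1(-1)$, and $k=2$ otherwise. Define
\begin{equation}\label{est}
\tilde H_{m,\Lambda}=\ln(\Lambda M)-\varphi_k^{-1}(S_k),
\end{equation}
where $\varphi_1$ is inverted on $(-\infty,2]$. If $M=0$ or $S_k\le0$, put $\tilde H_{m,\Lambda}=0$.

\begin{lem}\label{l1}
Let $N$ be Poisson with mean $y>0$, and let $k\in\{1,2\}$. Then $R=g_k(N)-G_k(y)-G_k'(y)(N-y)$ has mean zero, and
$$
\ee R^2\le C(1\wedge\Lambda y)^2\min\Big\{e^{C(y\Lambda^2)^{1/3}},\ 1+e^{C\Lambda}(y\wedge y^{-1})\Big\}.
$$
\end{lem}

\begin{proof}
The function $G_k$ has at most exponential growth. Hence so has the sequence $g_k$, and $\sum_jg_k(j)\pi_j(z)=G_k(z)$. The Charlier polynomials $j\mapsto\pi_j^{(l)}(y)/\pi_j(y)$, $l\ge0$, form a complete orthogonal system for the law of $N$, with squared norms $l!/y^l$ (see \cite[Section 2.81]{Sz}; completeness holds because $N$ has exponential moments). The first two are $1$ and $(j-y)/y$. The inner product of $g_k$ with the $l$-th one is $G_k^{(l)}(y)$. Thus $\ee R=0$ and
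$$
\ee R^2=\sum_{l\ge2}\frac{y^l}{l!}G_k^{(l)}(y)^2\le y^2\sum_{l\ge0}\frac{y^l}{l!}G_k^{(l+2)}(y)^2=y^2\,\ee|G_k''(\zeta)|^2 .
$$
Here $\zeta=y+\sqrt yZ$, and $Z$ is a standard complex Gaussian variable, so that $|Z|^2$ is exponential with mean $1$.

Now $G_k''(z)=\Lambda Q_k(\Lambda z)$, where $Q_1=-(z\kappa)''$ and $Q_2=(1-\kappa)/z-\kappa'$. By (\ref{kap}),
$$
|Q_k(z)|\le C(1+|z|)^{-1}+C(1+|z|)^{-3}e^{8|\im\sqrt z|}.
$$
Also $|\im\sqrt\zeta|\le|\sqrt\zeta-\sqrt y|\le\min\{|Z|,y^{1/4}|Z|^{1/2}\}$ for the principal root. Young's inequality gives
$$
16|\im\sqrt{\Lambda\zeta}|\le\tfrac12|Z|^2+C\min\{\Lambda,(y\Lambda^2)^{1/3}\}.
$$
Therefore $\ee R^2\le C(\Lambda y)^2\exp(C(y\Lambda^2)^{1/3})$. As $\Lambda y\le y\Lambda^2$, this proves the first bound. The first bound implies the second for $y\le1$, as one sees by treating $y\le\Lambda^{-2}$ and $y>\Lambda^{-2}$ separately. For $y\ge1$, split the expectation according to whether $|Z|\le\sqrt y/2$, in which case $|\zeta|\ge y/2$. We get
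$$
\ee R^2\le C+Ce^{C\Lambda}\big((\Lambda y)^{-4}+(\Lambda y)^2e^{-y/8}\big)\le C+e^{C\Lambda}/y . \qedhere
$$
\end{proof}

\begin{lem}\label{l2}
There are absolute constants $c_0,C_1>0$ with the following property. Let $p\in\cP(K,\sigma)$, $\Lambda\ge1$ and
\begin{equation}\label{tune}
e^{C_1\Lambda}\le\sqrt K\wedge\frac m{\sqrt K}.
\end{equation}
Put $\bar\lambda=me^{-H(p)}$, $\bar\rho=1/(\Lambda\bar\lambda)$, $\rho'=K/(m\Lambda)$ and
$$
\Gamma=\min\Big\{e^{C_1(\bar\lambda\Lambda^2)^{1/3}},\ 1+e^{C_1\Lambda}(\bar\lambda\wedge\bar\lambda^{-1})\Big\}.
$$
Let $\beta=\sigma^2A(\bar\rho)$; if $\rho'\le1$, one may instead take $\beta=B(\rho',\sigma)$. Suppose that
$$
\Delta:=\beta+\frac\sigma{\sqrt m}+\frac{\sqrt K}m+\sqrt{\frac\Gamma{m\bar\lambda}}\le c_0,
$$
and that $\rho'\le1$ or $\sigma\le c_0$. Then $|\tilde H_{m,\Lambda}-H(p)|\le C\Delta$ with probability at least $9/10$.
\end{lem}

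\begin{proof}
Since $g_k(0)=0$, letters of mass zero can be ignored. Since $H(p)\le\ln K$, we have $\bar\lambda\ge m/K$ and $\bar\rho\le\rho'$. Put
$$
u_i=\ln(\Lambda mp(i)),\qquad U=u_X,\qquad \bar u=\ee U=-\ln\bar\rho,\qquad \bar\ell=1+|\bar u|,\qquad q=1\wedge e^{\bar u}.
$$
Then $\Var U\le\sigma^2$, and (\ref{tune}) gives $q\ge1\wedge(m/K)\ge e^{C_1\Lambda}/\sqrt K$. Call $k=1$ admissible if $\bar u<0$, and call $k=2$ admissible if $\bar u>-2$. If $\bar u<0$, then $\rho'>1$ and $q\beta=\sigma^2/\bar\ell^2$.

Let $\psi_k=\varphi_k+\varphi_k'$, so that $G_k'(mp(i))=\psi_k(u_i)$. Let $R_i$ be the remainder of Lemma \ref{l1} for $N_i$, and define
\begin{gather*}
b_k=\ee\varphi_k(U)-\varphi_k(\bar u),\qquad \xi_k''=\frac1m\sum_iR_i,\\
\xi_k'=\frac1m\sum_i(N_i-mp(i))\big(\psi_k(u_i)-\psi_k(\bar u)\big).
\end{gather*}
Summing the expansions of the $g_k(N_i)$, we obtain
$$
S_k=\varphi_k(\bar u)+\varphi_k'(\bar u)\frac{M-m}M+\frac mM(b_k+\xi_k'+\xi_k'').
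$$
Let $u_*=\bar u+\ln(M/m)=\ln(\Lambda M)-H(p)$. If $|M-m|\le m/2$, Taylor's formula and (\ref{phi}) yield
\begin{equation}\label{dec}
S_k-\varphi_k(u_*)=\frac mM(b_k+\xi_k'+\xi_k'')+O\Big(q\frac{(M-m)^2}{m^2}\Big).
\end{equation}

\emph{The bias.} Let $h_k(u)=\varphi_k(u)-\varphi_k(\bar u)-\varphi_k'(\bar u)(u-\bar u)$, so that $b_k=\ee h_k(U)$. On the interval $|u-\bar u|\le\bar\ell/2$ we have $|\varphi_k''|\le C/\bar\ell^2$. Outside it we use $|h_1(u)|\le1+Ce^{-|\bar u|}|u-\bar u|$ and $|h_2(u)|\le C|u-\bar u|$. It follows that $|h_1(u)|\le C(u-\bar u)^2/\bar\ell^2$ and $|h_2(u)|\le C(u-\bar u)^2/\bar\ell$ for all $u$. Hence
\begin{equation}\label{bias}
|b_1|\le C\sigma^2/\bar\ell^2,\qquad |b_2|\le C\sigma^2/\bar\ell .
\end{equation}
So $|b_k|\le Cq\sigma^2A(\bar\rho)$ for admissible $k$.

Suppose now that $\rho'\le1$, and let $w'=1\wedge\sigma^2/\ell(\rho')^2$. We claim that $|b_2|\le CB(\rho',\sigma)$. By (\ref{bias}), $|b_2|\le C\sigma^2/\ell(\rho')$, and by (\ref{AB}) this suffices if $w'<\rho'^2$. Let $w'\ge\rho'^2$. We can write
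\begin{equation}\label{f}
\varphi_2(u)=u+\text{const}+f(u),\qquad 0\le f(u)=\int_u^\infty\kappa(e^x)\,dx\le\min\{2\ln(1+e^{-u}),e^{-4u}\}.
\end{equation}
Thus $b_2=\ee f(U)-f(\bar u)$. Let $J$ be the set of $i$ with $u_i\le\frac12\ln(1/\rho')-1$. On $J$ we have $\bar u-u_i\ge\ell(\rho')/2$, so $p(J)\le4w'$. By Jensen's inequality,
$$
\sum_{i\in J}p(i)\ln(1+e^{-u_i})\le p(J)\ln\Big(1+\frac{\rho'}{p(J)}\Big)\le4w'\ln\Big(1+\frac{\rho'}{w'}\Big).
$$
The numbers $f(\bar u)$ and $f(u_i)$, $i\notin J$, are at most $C\rho'^2\le Cw'\ln(1+\rho'/w')$. This proves the claim. So for either choice of $\beta$, we have $|b_k|\le Cq\beta$ for admissible $k$.

\emph{The linear term.} Both $\psi_k$ are Lipschitz, so $\ee\xi_k'^2\le C\sigma^2/m$. The function $\psi_1$ is bounded and $|\psi_1'(u)|\le Ce^{-|u|}$. The splitting used above therefore gives $|\psi_1(u)-\psi_1(\bar u)|\le C|u-\bar u|/\bar\ell$. If $\bar u<0$, it follows that
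$$
\ee\xi_1'^2\le Cq\beta/m\le Cq^2\beta\sqrt K/m .
$$
So $\ee\xi_k'^2\le Cq^2\Delta^2$ for admissible $k$.

\emph{The remainder.} At most $em/\bar\lambda$ letters have $|u_i-\bar u|\le1$. For each of them $\ee R_i^2\le Cq^2\Gamma$, if $C_1$ is large enough. For the other letters we use
$$
\ee R_i^2\le e^{C\Lambda}(1\wedge e^{u_i})^2=e^{C\Lambda}\Lambda mp(i)e^{-|u_i|},\qquad e^{-|u_i|}\le C\frac{(u_i-\bar u)^2}{\bar\ell^2}.
$$
The last inequality holds because $\bar\ell\le(2+|u_i|)|u_i-\bar u|$. The sum of $\ee R_i^2$ over these letters is thus at most
$$
e^{C_1\Lambda}m\big(\rho'\wedge\sigma^2/\bar\ell^2\big)\le Ce^{C_1\Lambda}mq\beta,
$$
where (\ref{AB}) is used for the second choice of $\beta$. By independence and the lower bound on $q$,
\begin{equation}\label{rem}
\ee\xi_k''^2\le Cq^2\Big(\frac\Gamma{m\bar\lambda}+\beta\frac{\sqrt K}m\Big),\qquad k=1,2 .
\end{equation}

\emph{Conclusion.} With probability at least $9/10$, the five variables $M-m$, $\xi_k'$, $\xi_k''$ are all at most $8$ standard deviations from zero. We work on this event, with $c_0$ small, and note that $1/m\le\Delta$. If $\rho'\le1$, then $\bar u\ge0$ and the selected index $k=2$ is admissible. If $\rho'>1$, then
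$$
|S_1-\varphi_1(\bar u)|\le C(\sigma^2+\Delta+m^{-1/2})\le C\sqrt{c_0}.
$$
By (\ref{phi}), $k=1$ is then selected if $\bar u\le-2$, and $k=2$ is selected if $\bar u\ge0$. So the selected index is again admissible. For this index (\ref{dec}) gives $|S_k-\varphi_k(u_*)|\le Cq\Delta$. Moreover $|u_*-\bar u|\le1$, and $\varphi_k'\ge cq$ on $[\bar u-2,\bar u+2]$. Hence
$$
|\tilde H_{m,\Lambda}-H(p)|=|u_*-\varphi_k^{-1}(S_k)|\le C\Delta . \qedhere
$$
\end{proof}

The next lemma gathers three standard lower bounds. The construction in (b) is due to Paninski \cite{Pa08}.

\begin{lem}\label{l3}
For all sufficiently large $K$:

{\rm(a)} $\cE\ge c(1\wedge\sqrt K/n)$ if $n\le K$;

{\rm(b)} $\cE\ge c\min\{1,\sigma^2,\sqrt K/n\}$;

{\rm(c)} $\cE\ge c\sigma/\sqrt n$ if $n^{-1/2}\le\sigma\le\ln K$.
\end{lem}

\begin{proof}
Suppose that two priors on $\cP(K,\sigma)$ have constant entropies $h_0$ and $h_1$, and that the resulting laws of the sample are at total variation distance less than $1/2$. Then $\cE\ge|h_0-h_1|/2$.

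(a) Compare the uniform law on $K$ letters with the uniform law on a random set of $k<K$ letters, and put $\tau=K/k-1$. Only the pattern of repetitions in the sample matters. Let $J_t$ be the number of distinct letters among the first $t$ observations. The $\chi^2$ divergence between the two conditional laws of the next step of the pattern is $\tau^2J_t/(K-J_t)$. Under the second hypothesis, for $t\le n$, we have $J_t\le K-1$ and $\ee J_t\le3K/4$, and $\Var J_t\le K/4$ by bounded differences. Chebyshev's inequality at the level $7K/8$ gives $\ee[K/(K-J_t)]\le24$. By the chain rule, the Kullback--Leibler divergence is at most $24n^2\tau^2/K$. Choose $k$ so that $\tau/(1\wedge\sqrt K/n)\in[1/20,1/10]$, and apply Pinsker's inequality.

(b) Let $k=2\lfloor K/2\rfloor$ and $\tau^2=\frac14\min\{1,\sigma^2,\sqrt k/n\}$. Compare the uniform law on $k$ letters with the law that gives the $j$-th pair of letters the masses $(1\pm\tau\epsilon_j)/k$, where the $\epsilon_j$ are independent random signs. The latter law has varentropy at most $2\tau^2$ and entropy at most $\ln k-\tau^2/2$. For the laws of the samples,
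$$
1+\chi^2=\ee\Big(1+\frac{2\tau^2}k\sum_{j\le k/2}\epsilon_j\Big)^n\le e^{n^2\tau^4/k}\le e^{1/16}.
$$

(c) Let $k=\lfloor e^{\sigma/2}\rfloor$ letters share the mass $t$ equally, and give the mass $1-t$ to one more letter. The entropy $h(t)$ satisfies $h'(t)=\ln(k(1-t)/t)$, and the varentropy is $t(1-t)h'(t)^2$. Take $t_0\in(1/3,1/2]$ with $h'(t_0)=\sigma/2$, and let $t_1=t_0-1/(12\sqrt n)$. On $[t_1,t_0]$ we have $\sigma/2\le h'\le\sigma$. The two samples have Kullback--Leibler divergence at most $1/24$.
\end{proof}

\begin{lem}\label{l4}
Let $D\ge1$ be an integer, $0<y_0<y_1\le r/2$, $\delta=y_1-y_0$ and $z_j=rj^2$. There are probability measures $\nu_\omega$ on $\{y_\omega,z_1,\dots,z_D\}$, $\omega=0,1$, such that
\begin{gather}
\nu_0(y_0)\ge\frac17,\qquad z_j\nu_\omega(z_j)\le8\delta,\qquad\sum_{j=1}^Dz_j\nu_\omega(z_j)\le8\delta\sqrt D,\label{g1}\\
\int\ln z\,d(\nu_1-\nu_0)\ge\frac1{42}\ln\frac{y_1}{y_0}.\label{g2}
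\end{gather}
Moreover, the sequence $\Pi=\int z^{-1}(\pi(z)-\pi(0))\,d(\nu_1-\nu_0)$ satisfies
\begin{align}
\sum_j|\Pi_j|&\le4\delta e^{-D}&&\text{if }2erD\le1,\label{g3}\\
\Big(\sum_j\frac{\Pi_j^2}{\pi_j(a)}\Big)^{1/2}&\le\frac\delta a\,e^{a-D}&&\text{if }e^6r^2D^3\le a.\label{g4}
\end{align}
\end{lem}

\begin{proof}
For $z$ in $\mathcal Z=\{y_0,y_1,z_1,\dots,z_D\}$ put
$$
c_z=\delta\,z_1\cdots z_D\prod_{z'\in\mathcal Z\setminus\{z\}}\frac1{z'-z}.
$$
In terms of the divided difference $F[\mathcal Z]$ of a function $F$,
\begin{equation}\label{dd}
\sum_zc_zF(z)=(-1)^{D+1}\delta r^D(D!)^2F[\mathcal Z].
\end{equation}
In particular $\sum c_z=0$. We have $(-1)^\omega c_{y_\omega}=\prod_j(1-y_\omega/z_j)^{-1}\in[1,3]$, and
$$
z_j|c_{z_j}|=\frac{\delta z_j^2}{(z_j-y_0)(z_j-y_1)}\cdot\frac{2(D!)^2}{(D-j)!(D+j)!}\le8\delta\binom{2D}{D+j}\Big/\binom{2D}D .
$$
Hence $V=\frac12\sum|c_z|$ lies in $[1,7]$. Let $\nu_0$ and $\nu_1$ be the positive and the negative part of $(c_z/V)$. Then (\ref{g1}) holds, because $\binom{2D}D\ge4^D/(2\sqrt D)$.

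Apply (\ref{dd}) to $F(z)=1/(z+x)$ and integrate over $x>0$. Since $\prod_j(1+j^{-2})\le4$,
\begin{align*}
-\sum_zc_z\ln z&=\int_0^\infty\frac{\delta\,dx}{(x+y_0)(x+y_1)\prod_j(1+x/z_j)}
\ge\frac14\int_0^r\frac{\delta\,dx}{(x+y_0)(x+y_1)}\\
&=\frac14\int_{y_0}^{y_1}\Big(\frac1y-\frac1{y+r}\Big)dy\ge\frac16\ln\frac{y_1}{y_0}.
\end{align*}
This gives (\ref{g2}).

Finally, apply (\ref{dd}) to $F(z)=(\pi(z)-\pi(0))/z=\int_0^1\pi'(tz)\,dt$. By the Hermite--Genocchi formula, $F[\mathcal Z]$ is an average of values of $F^{(D+1)}/(D+1)!$ on $[0,rD^2]$. So in either of the two norms
$$
\|\Pi\|\le\delta r^D(D!)^2\sup_{0\le x\le rD^2}\frac{\|\pi^{(D+2)}(x)\|}{(D+2)!}.
$$
In the $\ell_1$ norm, $\pi_j'=\pi_{j-1}-\pi_j$ gives $\|\pi^{(D+2)}(x)\|\le2^{D+2}$. Thus $\|\Pi\|\le4\delta(2rD)^D$, which proves (\ref{g3}). In the norm of (\ref{g4}) we have $\|\pi(z)\|=\exp(|z-a|^2/(2a))$ for complex $z$. On the circle $|z-x|=\sqrt{aD}$ this is at most $\exp(a+x^2/a+D)\le e^{a+2D}$. Cauchy's estimate gives
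$$
\|\Pi\|\le\delta r^DD^{2D}(aD)^{-1-D/2}e^{a+2D}\le\frac\delta a\,e^{a-D}. \qedhere
$$
\end{proof}

\begin{lem}\label{l5}
Let $(n,K,\sigma)$ run through a sequence with $K\to\infty$, and put $\bar B=1\wedge B(\rho,\sigma)$ with $\rho$ as in {\rm(\ref{rho})}. Assume that $\sqrt K/n=o(\bar B)$ and $\sigma/\sqrt n=O(\bar B)$. Then all estimators satisfy
$$
\sup_p\pp_p\big(\tilde H-H(p)\ge c_1\bar B\big)+\sup_p\pp_p\big(\tilde H-H(p)\le-c_1\bar B\big)\ge1-o(1),
$$
where the suprema are over $\cP(K,\sigma)$ and $c_1>0$ is an absolute constant.
\end{lem}

\begin{proof}
The assumptions give $n\to\infty$ and $L_0\to\infty$. By passing to subsequences, we may assume that each case distinction below has the same outcome along the whole sequence. Write $\ell=\ell(\rho)$, and put
$$
a=4\lambda,\qquad r=\frac1{1000L},\qquad
D=\begin{cases}\lceil2L_0\rceil,&L=L_0,\\ \lceil5(\lambda+d)\rceil,&L<L_0.\end{cases}
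$$
Then $r/a=\rho/4000$ and $D\le6L$. The condition in (\ref{g3}) holds if $L=L_0$, and the condition in (\ref{g4}) holds if $L<L_0$. In the latter case
\begin{equation}\label{mask}
\rho^{-2}=\lambda(\lambda+d)^3\qquad\text{and}\qquad\lambda+d\to\infty .
\end{equation}
Indeed, along a subsequence with $\lambda+d$ bounded, $\rho$ would have the order $\lambda^{-1/2}$ and be bounded below. This would give $B=O(\sigma^2\lambda^{-1/2}\ell(\lambda)^{-2})=O(e^d\sqrt K/n)$, contrary to the assumption. So $D\to\infty$ in both cases.

\emph{The priors.} Let $\theta>0$ be a small absolute constant. In the \emph{sparse} case $\rho\ge16000$ put
$$
v=1,\qquad y_0=a,\qquad y_1=a(1+\theta\bar B).
$$
In the \emph{dense} case $\rho<16000$ put
$$
v=\theta(w\wedge\rho),\qquad t=\ell\wedge\ln\Big(1+\frac\rho{w\wedge\rho}\Big),\qquad y_1=\frac r2,\qquad y_0=y_1e^{-t}.
$$
Let $\delta=y_1-y_0$ and $\eta=va/y_0$. In the sparse case $\eta=1$. In the dense case $\eta=8000ve^t/\rho\le16000\,\theta\le1/2$. In both cases $y_1\le r/2$, and (\ref{B}) shows that
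\begin{equation}\label{par}
v\ln(y_1/y_0)\ge c\theta\bar B,\qquad v\delta\le4\theta w/L,\qquad\delta\le1\wedge2a,\qquad va\le1 .
\end{equation}

Take $\nu_\omega$ from Lemma \ref{l4}. On $(0,\infty)$ let $\mu_\omega(dz)=va\,z^{-1}\nu_\omega(dz)$; this measure has mass at most $\eta$. If $L<L_0$, add an atom of size $1-\eta$ at $a$. Put the remaining probability at $0$. Under hypothesis $\omega$ we choose intensities $\lambda_1,\dots,\lambda_K$ as follows. In the sparse case they are independent with law $\mu_\omega$. In the dense case $\lfloor K/2\rfloor$ of them are independent with law $\mu_\omega$, and the others equal $a$. We observe independent Poisson counts with these intensities, and we set $p(i)=\lambda_i/\sum_j\lambda_j$.

\emph{The counts do not distinguish the hypotheses.} Let $P_\omega$ be the law of a count whose intensity has law $\mu_\omega$. Then $P_1-P_0=va\Pi$.

Let $L=L_0$. By (\ref{par}), $Kva\delta\le K\wedge2Ka^2\le Ce^{L_0}$. By (\ref{g3}), the total variation distance between the two laws of all the counts is at most $Ce^{L_0-D}\to0$.

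Let $L<L_0$. Then $P_0\ge\pi(a)/7$, and (\ref{g4}) gives $K\chi^2(P_1,P_0)\le7(\sqrt Kv\delta e^{a-D})^2$. We have $1/L\le\sqrt\lambda$, and (\ref{mask}) gives $\ell(\lambda)\le C(\lambda+d)\ell$. Therefore
$$
\sqrt Kv\delta\le C\sqrt n\,w\le Ce^d\frac{\ell(\lambda)^2}{\ell^2}\le Ce^d(\lambda+d)^2 .
$$
So $K\chi^2(P_1,P_0)\le C(\lambda+d)^4e^{-2(\lambda+d)}\to0$, and the total variation distance again tends to zero.

\emph{Entropy and varentropy.} Let $a_\omega=y_\omega$ in the sparse case and $a_\omega=a$ in the dense case. Recall that $Ka=4n$, and define
$$
W_0=\frac1{4n}\sum_i\lambda_i,\qquad W_1=\frac1{4n}\sum_i\lambda_i\ln\frac{\lambda_i}a,\qquad W_2=\frac1{4n}\sum_i\lambda_i\ln^2\frac{\lambda_i}{a_\omega}.
$$
Then
\begin{equation}\label{HW}
H(p)=\ln(KW_0)-W_1/W_0,\qquad\sigma^2(p)\le W_2/W_0 .
\end{equation}
At the atom $z_j$ the logarithms in $W_1$ and $W_2$ are at most $C\ell+2\ln j$ in absolute value, and $\nu_\omega(z_j)\le8\delta/(rj^2)$. At the atom $y_\omega$ they are at most $C\ell$ in the dense case. In the sparse case the first is at most $1$ there, and the second vanishes. Together with (\ref{g2}) and (\ref{par}), this gives
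\begin{gather*}
\ee_0W_0=\ee_1W_0\in[1/2,2],\qquad|\ee_\omega W_1|\le C,\\
\ee_1W_1-\ee_0W_1\ge c\theta\bar B,\qquad \ee_\omega W_2\le C\theta w\ell^2\le\sigma^2/4,
\end{gather*}
once $\theta$ is fixed small enough. For the bound on $\ee_\omega W_1$ we used $v\ell\le\rho\ell\le C$ in the dense case, and $\ell\delta/r\le C\ell/\rho\le C$ in the sparse case.

We bound the variances by second moments of the summands, centred at $a$ for $W_0$ when $L<L_0$. An atom $z$ of $\nu_\omega$ contributes at most $vz\nu_\omega(z)/(4n)$ times the square of its logarithmic factor. By (\ref{g1}) and (\ref{par}), the sum of $vz\nu_\omega(z)$ over the $z_j$, and in the dense case also over $y_\omega$, is at most $Cw\sqrt D/L\le Cw/\sqrt D$. The logarithms are at most $C\ell\ln D$. In the sparse case the atom $y_\omega$ adds $O(1/K)$ for $W_0$ and $W_1$. The centring at $a$ adds at most $\eta/K$. Since $D\to\infty$ and $w\ell^2\le\sigma^2$, we obtain
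$$
\Var W_0+\Var W_1=o(\sigma^2/n)+O(\eta/K),\qquad\Var W_2=o(\sigma^2\ell^2/n),
$$
where the term $\eta/K$ is absent in the dense case with $L=L_0$.

In the sparse case $n\le K$, so $1/K\le K/n^2=o(\bar B^2)$. In the dense case with $L<L_0$ we have $\lambda\le L_0$ and $1/\rho\le L_0^2$. Hence $\eta\le CvL_0^4\le C\bar BL_0^4$, while eventually $\bar B\ge\sqrt K/n\ge1/(L_0\sqrt K)$. So $\eta/K=o(\bar B^2)$ here too. Thus in all cases
$$
\Var W_0+\Var W_1=o(\bar B^2).
$$
Next we check that $\ell^2/n=O(\sigma^2)$. In the dense case this follows from $\sigma/\sqrt n=O(\bar B)$ and $\bar B\le C\sigma^2/\ell$. In the sparse case, eventually $\sqrt K/n\le\bar B\le\sigma^2K/(n\ell^2)$, so $\sigma^2/\ell^2\ge K^{-1/2}\ge1/n$. Thus $\Var W_2=o(\sigma^4)$.

By Chebyshev's inequality and (\ref{HW}), there are numbers $h_0,h_1$ with $h_0-h_1\ge4c_1\bar B$ such that, under hypothesis $\omega$ and with probability tending to one,
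$$
\sum_i\lambda_i\ge2n,\qquad p\in\cP(K,\sigma),\qquad|H(p)-h_\omega|\le c_1\bar B .
$$

\emph{The test.} Arrange the observed letters in random order. Given the intensities, they form an independent sample from $p$ of Poisson length, and this length is at least $n$ with probability tending to one. Apply $\tilde H$ to the first $n$ letters, and decide for $\omega=0$ if $\tilde H\ge(h_0+h_1)/2$. The two error probabilities add up to at least $1-o(1)$. Up to $o(1)$, they are bounded by the two suprema in the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t1}}]
Write $B=B(\rho,\sigma)$ and $\mathcal R=\sqrt K/n+\sigma/\sqrt n+B$.

\emph{Lower bound in {\rm(i)}.} If it fails for every choice of the constants, there is a sequence of triples that satisfy the hypotheses, with $K\to\infty$ and $\cE=o(1\wedge\mathcal R)$. By Lemma \ref{l3}(a),(b), $\sqrt K/n=o(1\wedge\mathcal R)$. The same holds for $\sigma/\sqrt n$. This follows from Lemma \ref{l3}(c) if $n\sigma^2\ge1$, and from $\sigma/\sqrt n\le1/n$ otherwise. Hence $1\wedge\mathcal R\sim\bar B$. Now Lemma \ref{l5} gives $\cE\ge c_1\bar B$ eventually, a contradiction.

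\emph{Upper bound in {\rm(i)}.} We may assume that $\mathcal R$ is below a small absolute constant, so that $n/\sqrt K$ is large. Let $m=n/4$. With probability at least $19/20$, two independent Poisson samples of mean size $m$ fit into the $n$ observations. Since $\bar\lambda\ge\lambda/4$, we have $1/(m\bar\lambda)\le16K/n^2$. We distinguish three cases.

\emph{Case 1: $\lambda\notin[K^{-1/10},K^{1/10}]$.} Take $\Lambda=L_0/(20C_1)$. Then $\Lambda\ge1$, (\ref{tune}) holds, $e^{C_1\Lambda}\le K^{1/10}$, and $\rho'\le C\rho$. By (\ref{mon}), $B(\rho',\sigma)\le CB$. If $\rho'\le1$, we take $\beta=B(\rho',\sigma)$. If $\rho'>1$, then $B(\rho',\sigma)<1$ forces $B(\rho',\sigma)=\sigma^2A(\rho')$. In this case $\sigma^2\le CB$ is small, and $\beta=\sigma^2A(\bar\rho)\le CB$ by (\ref{mon}). Furthermore
\begin{equation}\label{gam}
\frac\Gamma{m\bar\lambda}\le\frac1{m\bar\lambda}+\frac{K^{1/10}}m\,(1\wedge\bar\lambda^{-2})\le\frac C{m\lambda}\le\frac{CK}{n^2}.
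\end{equation}
So $\Delta\le C\mathcal R$, and Lemma \ref{l2} applies.

\emph{Case 2: $\lambda\in[K^{-1/10},K^{1/10}]$ and $\sigma^2\ge K^{-1/4}$.} Use the same $\Lambda$ and $\beta$. Now $\Gamma/(m\bar\lambda)\le CK^{11/10}/n^2\le CK^{-7/10}$. By (\ref{AB}), $B\ge cK^{-1/4}/\ln^2K$. Again $\Delta\le C\mathcal R$.

\emph{Case 3: $\lambda\in[K^{-1/10},K^{1/10}]$ and $\sigma^2<K^{-1/4}$.} For large $K$ we have $\sigma\le c_0$ and $w<1\wedge\rho^2$. So $B\asymp\sigma^2A(\rho)$ by (\ref{AB}). Compute $h=\tilde H_{m,1}$ from the first sample. For $\Lambda=1$ we have $\Gamma\le C$. By Lemma \ref{l2}, with probability at least $9/10$,
$$
|h-H(p)|\le C\Big(\sigma^2A(1/\lambda)+\frac\sigma{\sqrt n}+\frac{\sqrt K}n\Big)\le1 .
$$
If $\lambda\ge d$, then $1\le\lambda\le1/\rho\le3\lambda^2$. So $A(1/\lambda)\le CA(\rho)$, and $h$ is the required estimator.

If $\lambda<d$, put $\hat\lambda=me^{-h}$, which on the above event is within a factor $e$ of $\bar\lambda$. Apply (\ref{est}) to the second sample with
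$$
\Lambda=\max\{1,\ c_2\lambda L/\hat\lambda\},
$$
where $c_2$ is a small absolute constant. Since $\Lambda\le\max\{1,11c_2L_0\}$, condition (\ref{tune}) holds. Since $\bar\rho\le e\rho/c_2$, we have $\sigma^2A(\bar\rho)\le CB$. If $\Lambda>1$, then
$$
\bar\lambda\Lambda^2\le4e^2c_2^2\lambda L^2\le4e^2c_2^2(2d)^3 .
$$
So $\Gamma\le Ce^d$ for small $c_2$, and this also holds if $\Lambda=1$. On the other hand, $\rho\ge\lambda^{-1/2}(2d)^{-3/2}$, and $A(x)\ge x/\ell(x)^2$ for all $x>0$. By (\ref{mon}),
$$
B\ge\frac{c\,\sigma^2}{\sqrt\lambda\,\ell(\lambda)^2d^2}=c\,\frac{\sqrt K}n\cdot\frac{e^d-e}{d^2}.
$$
Therefore $\sqrt{\Gamma/(m\bar\lambda)}\le Ce^{d/2}\sqrt K/n\le C(\sqrt K/n+B)$. Lemma \ref{l2}, applied conditionally on the first sample, gives an error of at most $C\mathcal R$. The total probability of failure is at most $1/20+1/10+1/10=1/4$.

\emph{Part {\rm(ii)}.} The lower bound is Lemma \ref{l3}(b). For the upper bound write $H=H(p)$, $T(i)=-\ln p(i)-H$ and $I=\{i:|T(i)|\le1\}$. We use the decomposition from \cite{MY}:
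$$
\hat H_n-H=\frac1n\sum_{j=1}^nT(X_j)-\sum_i\hat p_n(i)\ln\frac{\hat p_n(i)}{p(i)}.
$$
The last sum lies between $0$ and $\chi^2(\hat p_n,p)$, so $\ee|\hat H_n-H|\le\sigma/\sqrt n+K/n$. For $i\in I$ we have $np(i)\ge C_0e^{-1}\ln K$, and $p(I^c)\le\sigma^2$. By the inequalities of Markov and Chernoff, for large $C_0$ the following holds with probability at least $3/4$:
$$
|\hat H_n-H|\le1,\qquad\hat p_n(I^c)\le20\sigma^2,\qquad\hat p_n(i)\ge p(i)/e\quad\text{for all }i\in I .
$$
On this event, the number $J$ of letters with $\hat p_n(i)\ge e^{-\hat H_n-3}$ satisfies
$$
|I|\le J\le|I|+20e^{H+4}\sigma^2 .
$$
Since $\ee T(X)=0$ and $|e^t1_{\{|t|\le1\}}-1-t|\le2t^2$, we have
$$
e^{-H}|I|=\ee\big[e^{T(X)}1_{\{X\in I\}}\big]=1+O(\sigma^2).
$$
As $\sigma$ is small, it follows that $|\ln J-H|\le C\sigma^2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t2}}]
Let $n_0=\sqrt K+Kv/\ln(e+Kv^2)\le2K$. Note that $\ell(v)\asymp\ell(\sigma)$, and that $L_0\asymp\ln(e+Kv^2)$ at $n=\lceil n_0\rceil$. For this $n$, either $n\le3\sqrt K$, or $nL\le CKv$. In the second case $\rho\ge c/v$, so $B(\rho,\sigma)\ge cB(1/v,\sigma)\ge c$ by (\ref{mon}). The proviso in Theorem \ref{t1}(i) holds, since $n\le K$ for large $K$. Hence $\cE\ge\varepsilon_0$ for an absolute $\varepsilon_0>0$. As $\cE$ is nonincreasing in $n$, we get $n^*>n_0$.

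Now let $n=\lceil tn_0\rceil$ with $t\ge1$ fixed, and let $K\to\infty$. Then $\sqrt K/n\le1/t$ and $\sigma/\sqrt n\to0$. If $L<L_0/5$, then $\lambda\ge L_0^{-2}$ and $d\le L_0/5$. Hence $\sigma^2\le K^{-1/4}$ for large $K$, and $B(\rho,\sigma)\le K^{-1/4}L_0^2\to0$.

Otherwise $nL\ge ctKv$, so $B(\rho,\sigma)\le CB(1/(tv),\sigma)$. If $tv<1$, then
$$
B\Big(\frac1{tv},\sigma\Big)\le\frac{\ell(\sigma)^2}{t\,\ell(tv)^2}\le\frac{C\ell(t)^2}t .
$$
If $tv\ge1$, then $B(1/(tv),\sigma)\le\sigma^2\wedge(tv)^{-1}\le\ell(\sigma)/\sqrt t\le\ell(t)/\sqrt t$. All these bounds are uniform in $\sigma$. By Theorem \ref{t1}, $\cE\le\varepsilon$ once $t$ and then $K$ are large enough in terms of $\varepsilon$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t3}}]
In this proof, constants may depend on the bound for $\sigma_n/\ln n$. Write $K=K(n)$ and $s=n\sigma_n^2$, and let $\Theta(K)$ be the second expression in (\ref{iff}). It increases with $K\ge3$. Put $k_n=\lfloor n^{2/3}\rfloor$. Since $s=O(n\ln^2n)$, along any subsequence with $s\ge k_n$ we have
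\begin{equation}\label{big}
\Theta(k_n)\ge c\min\Big\{\frac{\sqrt s}{\ln^2n},\frac{k_n}{\sqrt s\ln k_n}\Big\}\to\infty .
\end{equation}
If $K\le k_n$ and $n$ is large, then $L=\ln(e+K)$, $\ell(\rho)\asymp\ln n$ and $w\asymp\sigma_n^2/\ln^2n\ge1/n$. So $\ln(1+\rho/w)\le C\ell(\rho)$, and
\begin{equation}\label{BT}
B(\rho,\sigma_n)\asymp w\ln\Big(1+\frac\rho w\Big)\asymp\Theta(K)\frac{\sigma_n}{\sqrt n}.
\end{equation}

\emph{Necessity.} Let $\tilde H_n$ be uniformly asymptotically normal. Put $\sigma_n'^2=s^{3/4}/n=o(\sigma_n^2)$. On $\cP(K,\sigma_n')$ the limit law is degenerate, so $\cE(n,K,\sigma_n')=o(\sqrt s/n)$. By Lemma \ref{l3}(b), $\min\{n,s^{3/4},\sqrt K\}=o(\sqrt s)$. Therefore $K=o(s)$.

Suppose that $\Theta(K)$ is bounded away from zero along a subsequence. Replacing $K$ by $K\wedge k_n$ preserves uniform asymptotic normality. By (\ref{big}) it also preserves this supposition. So we may assume $K\le k_n$. Then $B(\rho,\sigma_n)\le\rho\le1$. By (\ref{BT}) and $K=o(s)$, Lemma \ref{l5} applies, and $c_1\bar B\ge x\sigma_n/\sqrt n$ for some fixed $x>0$. But uniform asymptotic normality bounds each supremum in that lemma by $\pp(N(0,1)\ge x)+o(1)$. Since $\pp(N(0,1)\ge x)<1/2$, this is a contradiction.

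\emph{Sufficiency.} Assume (\ref{iff}). By (\ref{big}), $K\le k_n$ eventually. Let $m=n-n^{2/3}$ and $\Lambda=L_0/(20C_1)$. Put $\tilde H_n=\tilde H_{m,\Lambda}$ if $M\le n$, an event whose probability tends to one, and $\tilde H_n=0$ otherwise. This estimator does not involve $\sigma_n$. By a subsequence argument, it suffices to consider laws $p=p_n\in\cP(K,\sigma_n)$ with $\sigma(p_n)/\sigma_n\to\varsigma\in[0,1]$, and to prove convergence to $N(0,\varsigma^2)$.

We use the notation of Lemma \ref{l2}. Here $\rho'\to0$, so $k=2$, $q=1$ and $\bar u\to\infty$. By (\ref{mon}) and (\ref{BT}), $\beta=B(\rho',\sigma_n)=o(\sigma_n/\sqrt n)$. Also $\sqrt K/n=o(\sigma_n/\sqrt n)$. The bound (\ref{gam}) applies because $\lambda\ge\sqrt K$. By the bias bound in Lemma \ref{l2} and by (\ref{rem}),
$$
b_2+\xi_2''=o_\pp(\sigma_n/\sqrt n),\qquad\text{while}\qquad \xi_2'=O_\pp(\sigma_n/\sqrt n).
$$
Since $\varphi_2'\to1$ uniformly on $[\bar u-2,\bar u+2]$, (\ref{dec}) gives
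$$
\tilde H_n-H(p)=-\xi_2'+o_\pp(\sigma_n/\sqrt n).
$$

By (\ref{f}), $\psi_2(u)=u+\text{const}+f_1(u)$, where $f_1(u)=f(u)-\kappa(e^u)$ satisfies $f_1(u)^2\le Ce^{-u}$. Both $\ee e^{-U}$ and $e^{-\bar u}$ are at most $K/m$. So the part of $\xi_2'$ that comes from $f_1$ has variance at most $CK/m^2=o(\sigma_n^2/n)$. With $T(i)=\bar u-u_i=-\ln p(i)-H(p)$, the other part of $-\xi_2'$ equals $m^{-1}\sum_{j\le M}T(X_j)$. Since $m\sim n$ and $\ee|M-n|=o(n)$,
$$
\tilde H_n-H(p)=\frac1n\sum_{j=1}^nT(X_j)+o_\pp(\sigma_n/\sqrt n).
$$

It remains to check Lindeberg's condition, which we do as in \cite{MY}. We have $T(i)\ge-\ln n$ and $p(i)\le e^{-T(i)}$. Since $\sqrt s/\ln n\to\infty$, for each $\varepsilon>0$ and all large $n$,
$$
\frac1{\sigma_n^2}\,\ee\Big[T(X)^21_{\{|T(X)|>\varepsilon\sqrt s\}}\Big]\le\frac{nK}s\sup_{t\ge\varepsilon\sqrt s}t^2e^{-t}\to0 .
$$
Hence $\sqrt n(\tilde H_n-H(p_n))/\sigma_n$ converges in law to $N(0,\varsigma^2)$.
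\end{proof}

\end{document}
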